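# Dirty Paper Coding with Parallel $M$-ary Streams: The Exact Gap Exponent under Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirty paper coding with scalar lattices approaches capacity as the alphabet size $M$ grows. Here $M$ and the signal-to-noise ratio are fixed, and the message is carried by $L$ streams that are decoded in parallel, without successive cancellation. For Gaussian interference whose power grows faster than $L$, the least gap to capacity over all single-letter schemes of this kind is $\exp(-(2\pi+o(1))\sqrt{\gamma_M L})$ as $L\to\infty$. The constant $\gamma_M$ is the largest density of points on a line such that the distances of any $M$ consecutive points from their mean sum to at least 2. It equals $1/2$, $4/3$, $9/4$ for $M=2,3,4$, and equal spacing attains it only for $M=2$. The achievability part holds for any interference and extends to Gaussian vector broadcast channels.

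## I. Introduction

Scalar lattices suffice to approach the capacity region of a Gaussian vector broadcast channel, as shown by Şener, Kramer, Shamai, Böhnke, and Xu [1]; cf. [2], [3]. Their receivers decode scalar channels in parallel. Each scalar channel uses dirty paper coding (DPC) with $M$-ary amplitude shift keying (ASK), and $M$ tends to infinity. We ask how far parallel decoding can go if $M$ stays fixed and each scalar channel instead carries $L$ streams.

The answer has two parts. First, we split the ASK symbol of [1] into $L$ random $M$-ary labels, following a packing of points on the line. Second, we show that under strong Gaussian interference every single-letter scheme with a small gap yields such packings, whether or not it uses lattices. At any fixed signal-to-noise ratio, the two parts give the same exponent. For example, one ternary stream is asymptotically worth $8/3$ binary streams, and one quaternary stream is worth $9/2$.

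Sec. II introduces the packing problem and two tools. Sec. III gives the model, earlier work, and results. Sec. IV proves achievability, Sec. V proves the converse, and Sec. VI lists what remains open.

## II. Preliminaries

### A. Notation

Vectors are underlined, logarithms are natural, $i=\sqrt{-1}$, and $[x]^+=\max(x,0)$. The $\mathcal N(0,\sigma)$ density is $\varphi_\sigma$, where $\sigma$ is the variance. Limits are for $L\to\infty$, and $L$ is assumed large. The constants $c,c_0,c_1,\dots$ are positive and do not depend on $L$, and $c$ may change between uses. The symbol $\tilde O$ hides a fixed power of $L$.

### B. A Packing Problem

The *deviation* of $M$ real numbers is the sum of their distances from their mean. A nondecreasing sequence is *admissible* if any $M$ consecutive terms have deviation at least 2. Repeated points are allowed. Let $n_M(B)$ be the largest length of an admissible sequence in $[0,B]$. This function is monotone and subadditive, so we may define

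$$\gamma_M=\lim_{B\to\infty} n_M(B)/B .$$

A deviation is at least the range of its points. Repeating an admissible sequence in $[0,B]$ with period $B+2$ thus preserves admissibility, and periodic sequences approach the density $\gamma_M$.

The three lemmas of this section are proved in the Appendix.

**Lemma 1.** For $M=2,3,4$ we have $\gamma_M=(M-1)^2/M$. For all $M\ge2$,

$$\tfrac12\lfloor M^2/4\rfloor\le\gamma_M\le (M^2-1)/6 .$$

The left side is the best density with equal spacing, and the left inequality is strict for every $M\ge3$.

### C. Discrete Gaussians and Exponential Sums

Fix $\beta>0$. For real $t$, let $\mathbb P_t$ be the law of independent bits $B_j$, $j\in\mathbb Z$, with log-odds $\beta(t-j+\frac12)$. Put $N=\sum_j(B_j-1\{j\le0\})$. The next lemma is known; cf. [4].

**Lemma 2.** We have $\mathbb P_t(N=k)\propto e^{-\beta(k-t)^2/2}$. The law of the bits given $N$ does not depend on $t$.

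The converse uses a property of exponential sums with no zeros near the real axis.

**Lemma 3.** For all $M$ and $\eta>0$ there is a $\Lambda$ with the following property. Let $F(z)=\sum_{u=1}^M p_ue^{a_uz}$, where $p$ is a probability vector, the $a_u$ are real, and $\sum_up_ua_u=0$. If $F$ has no zeros in $|\operatorname{Re}z|\le\Lambda$, $|\operatorname{Im}z|\le\pi$, then some $u$ has $p_u\ge1/\Lambda$ and $|a_u|\le(1+\eta)/2$.

## III. Parallel Streams

### A. Model and Earlier Schemes

Consider the real channel

$$Y=X+S+Z,\qquad \mathbb E[X^2]\le P,$$

where the transmitter knows $S$ and $Z\sim\mathcal N(0,1)$. Write $C=\frac12\log(1+P)$ for the dirty paper capacity [5], and let $\alpha=P/(1+P)$.

An *$(M,L)$ scheme* consists of common randomness $D$, independent of $S$, and any conditional law of $(\underline U,X)$ given $(S,D)$ with $\underline U\in\{0,\dots,M-1\}^L$. The noise is independent of all these variables. The rate of the scheme is

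$$R=H(\underline U|S,D)-\sum_{l=1}^L H(U_l|Y,D). \tag{1}$$

This is the sum of the Gelfand–Pinsker rates [6]

$$I(U_l;Y|D)-I(U_l;S,U_1,\dots,U_{l-1}|D).$$

That is, the streams are encoded in turn, and each decoder sees only $(Y,D)$. All results below concern the single-letter rate (1).

High-dimensional lattices achieve $C$ for arbitrary interference [7]. The scalar schemes of [1]–[3] have $L=1$, and the finite-alphabet bounds in [1] have error terms of order $1/M$ for a fixed modulo interval. Without interference, the best $M$-point input has a gap exponential in $M$ [8], [9]. For $M=2$ and $S=0$, (1) is the shaped bit-metric decoding rate, which is evaluated numerically for Gray-labeled ASK in [10]. DPC with one shaped binary stream appears in [11]. These works do not determine the best gap as a function of $L$.

Our shaping step and its Fourier analysis follow [3], [12], [13]. Zero-free regions are used to prove normal approximations in [14], and our converse uses that connection in the opposite direction.

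### B. Main Results

**Theorem 1.** Fix $P>0$ and $M\ge2$. There are $(M,L)$ schemes, not depending on the law of $S$, such that uniformly in that law

$$C-R\le\exp\big(-(2\pi-o(1))\sqrt{\gamma_ML}\big).$$

**Theorem 2.** Fix $P>0$ and $M\ge2$. Let $S\sim\mathcal N(0,Q)$ with $Q/L\to\infty$. Every sequence of $(M,L)$ schemes satisfies

$$C-R\ge\exp\big(-(2\pi+o(1))\sqrt{\gamma_ML}\big).$$

Thus, as $\varepsilon\to0$, the least number of $M$-ary streams that guarantees a gap of at most $\varepsilon$ against all interference is

$$(1+o(1))\,\frac{\log^2(1/\varepsilon)}{4\pi^2\gamma_M}.$$

The leading term does not depend on $P$.

### C. Gaussian Vector Broadcast Channels

Consider the complex channels $\underline Y_k=\mathbf H_k\underline X+\underline Z_k$, $k=1,\dots,K$, with independent messages, nonsingular circularly symmetric Gaussian noise, and a sum power constraint. The capacity region is the convex hull of the Gaussian DPC rate tuples over all receiver orderings and feasible input covariance matrices [15].

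For each such choice, [1, Sec. III] gives linear filters that produce the scalar channels

$$\tilde Y_{k,m}=\sigma_{k,m}\tilde X_{k,m}+\tilde S_{k,m}+\tilde Z_{k,m}. \tag{2}$$

Here $\tilde S_{k,m}$ is a function of the inputs of earlier receivers. The noise $\tilde Z_{k,m}$ is a linear combination, with coefficient vector of norm one, of later inputs and independent unit-variance Gaussians. Independent zero-mean, unit-variance inputs meet the power constraint, and the DPC rate of receiver $k$ is $\sum_m\log(1+\sigma_{k,m}^2)$.

**Theorem 3.** Fix such a broadcast channel, a tuple $(R_1,\dots,R_K)$ in its capacity region, and $M\ge2$. With time sharing, and with $L$ parallel $M$-ary streams on the real and imaginary part of each channel (2), every receiver $k$ attains a rate of at least

$$R_k-\exp\big(-(2\pi-o(1))\sqrt{\gamma_ML}\big).$$

## IV. Proofs of Theorems 1 and 3

### A. Encoder

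Fix $\eta\in(0,1/100)$ and a periodic admissible sequence of density $\gamma$. Suppose it has $n$ points per period, at fractions $0\le x_1\le\dots\le x_n<1$ of the period. Define

$$E=2\pi\sqrt{\gamma L},\qquad \beta=4\pi^2/E,\qquad \Delta=\sqrt{\alpha\beta},\qquad A=MnL\Delta,$$

so that $\beta\gamma L=E$. Partition $\mathbb Z$ into the sets

$$\mathcal J_l=\{n(\lfloor Lx_m\rfloor+l+kL)+m:\ 1\le m\le n,\ k\in\mathbb Z\},\qquad l=1,\dots,L.$$

Each set is a translate of the admissible sequence dilated by $\gamma L$, with every point moved by at most $n$ and the order preserved. Hence any $M$ consecutive elements $j$ of $\mathcal J_l$ satisfy

$$\beta\max\Big\{\sum_j[j-t]^+,\ \sum_j[t-j]^+\Big\}\ge\beta(\gamma L-Mn)>E-1 \tag{3}$$

for all real $t$, because the maximum is least when $t$ is their mean.

Let $D$ be uniform on $[0,A)$ and put $S'=\alpha S+D$. The encoder performs three steps.

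1. Draw an integer $N$ with probability proportional to $\varphi_P(N\Delta-S')$, and set $X=N\Delta-S'$.
2. Draw the bits $B_j$ from their conditional law given $N$ in Lemma 2.
3. Set $N_l=\sum_{j\in\mathcal J_l}(B_j-1\{j\le0\})$ and $U_l=N_l\bmod M$.

Step 1 is the shaping rule of [3] without truncation. The receiver forms

$$Y'=\alpha Y+D=N\Delta+Z',\qquad Z'=(\alpha-1)X+\alpha Z.$$

Decoder $l$ uses the law of $U_l$ under $\mathbb P_{Y'/\Delta}$ as its metric, which depends only on $Y'\bmod A$. If $\mathcal J_l$ is equally spaced, Lemma 2 shows that this is the Gaussian metric for modulo $M$-ASK. By Lemma 1, denser packings exist whenever $M\ge3$.

### B. Power and Rate

Poisson summation gives

$$d_\sigma(x):=\Delta\sum_k\varphi_\sigma(x+k\Delta)=1+2\sum_{k\ge1}e^{-k^2E\sigma/(2\alpha)}\cos\frac{2\pi kx}{\Delta}. \tag{4}$$

The dither makes $X$ independent of $S$ and uniform modulo $\Delta$. Since $P>\alpha$, its density is

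$$\varphi_P/d_P=\varphi_P\cdot\big(1+O(e^{-E/2})\big). \tag{5}$$

Let $\langle\cdot\rangle$ denote the average over one period. The identity $x^2\varphi_P=P\varphi_P+P^2\varphi_P''$ and integration by parts give

$$\mathbb E[X^2]=P+P^2\langle d_P''/d_P\rangle=P+P^2\langle(d_P'/d_P)^2\rangle=P+\tilde O(e^{-E}). \tag{6}$$

Note that $(1-\alpha)^2P+\alpha^2=\alpha$. Therefore

$$\mathbb E[Z'^2]=\alpha+\tilde O(e^{-E}),\qquad \|p_{Z'}-\varphi_\alpha\|_1=O(e^{-E/2}). \tag{7}$$

Under $\mathbb P_t$ the $N_l$ are independent and sum to $N$. By Lemma 2,

$$\prod_l\mathbb P_t(N_l)=\mathbb P_t(N)\,\mathbb P(\underline N|N),$$

where $\underline N=(N_1,\dots,N_L)$ and the last factor is the one used by the encoder. Bound $H(U_l|Y,D)\le H(N_l|Y')$ by the cross entropy with $t=Y'/\Delta$. This gives

$$\sum_lH(U_l|Y,D)\le H(\underline N|N)-\mathbb E\log\frac{\Delta\varphi_\alpha(Z')}{d_\alpha(Z')}.$$

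We also have

$$H(\underline U|S,D)=H(\underline N|N)-\mathbb E\log\frac{\Delta\varphi_P(X)}{d_P(X)}-H(\underline N|\underline U,S,D).$$

Subtracting, and using $P/\alpha=1+P$ with (6) and (7), we obtain

$$C-R\le\mathbb E\log d_\alpha(Z')-\langle\log d_P\rangle+H(\underline N|\underline U,S,D)+\tilde O(e^{-E}). \tag{8}$$

By (7), $\mathbb E\cos(2\pi Z'/\Delta)=O(e^{-E/2})$. Thus (4) gives $\mathbb E\log d_\alpha(Z')\le\mathbb E\,d_\alpha(Z')-1=O(e^{-E})$. Moreover, $-\langle\log d_P\rangle\le\langle(d_P-1)^2\rangle=O(e^{-E})$. It remains to bound the entropy in (8).

### C. Loss from Reducing Modulo $M$

List $\mathcal J_l$ as $\dots<j_0\le0<j_1<\cdots$, and define

$$G(k,t)=\beta\sum_{m\le k}[j_m-\tfrac12-t]^++\beta\sum_{m>k}[t-j_m+\tfrac12]^+ .$$

This is convex in $k$ and vanishes at an integer $k^*(t)$. By (3), $G(k,t)$ and $G(k+M,t)$ cannot both be below $E-1$. Hence

$$\mathcal K(t)=\{k:G(k,t)<E-1\}$$

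lies in a block of $M$ consecutive integers. We show that $N_l\in\mathcal K(S'/\Delta)$ with high probability.

Under $\mathbb P_t$, let $V$ be the sum of $\beta|j-\frac12-t|$ over those $j\in\mathcal J_l$ whose bit takes its less likely value. For a given $N_l$, this sum is least when the ones occupy the lowest positions, so $V\ge G(N_l,t)$. The set $\mathcal J_l$ has $n$ elements per period $nL$, and $\beta L\to\infty$. Therefore

$$\mathbb E_t\,e^{(1-\eta)V}\le\prod_{j\in\mathcal J_l}\big(1+e^{-\eta\beta|j-1/2-t|}\big)=O(1).$$

For integer $t$ we have $\mathbb P_t(N=t)\ge E^{-1/2}$, so conditioning on this event multiplies probabilities by at most $\sqrt E$. By Markov's inequality and (5), the encoder satisfies

$$G(N_l,N)\le(1-\eta)E,\qquad |X|\le E$$

except with probability $\tilde O(e^{-(1-2\eta)E})$.

On this event, $|N_l-k^*(N)|<M$. As $t$ moves from $N$ to $S'/\Delta$, it travels a distance $O(E^{3/2})<L$, so $k^*(t)$ changes by at most $n$. The slope of $G(N_l,\cdot)$ has magnitude $\beta|N_l-k^*(t)|$. Thus $G$ changes by $O(\sqrt E)$, and $N_l\in\mathcal K(S'/\Delta)$.

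Let $\hat N_l$ be the integer congruent to $U_l$ in the block containing $\mathcal K(S'/\Delta)$. Then

$$p:=\Pr[N_l\ne\hat N_l]=\tilde O(e^{-(1-2\eta)E}).$$

The error $|N_l-\hat N_l|$ is at most $M+1+|X|/\Delta$ plus the number of bits in $\mathcal J_l$ that take their less likely value at $t=N$. Its second moment $m_2$ is therefore $\tilde O(1)$. With $h_2$ the binary entropy, the maximum entropy bound for integer variables gives

$$H(N_l|U_l,S,D)\le h_2(p)+\frac p2\log\Big(2\pi e\Big(\frac{m_2}{p}+\frac1{12}\Big)\Big)=\tilde O(e^{-(1-2\eta)E}).$$

Summing over $l$ in (8) yields $C-R=\tilde O(e^{-(1-2\eta)E})$.

The estimates are uniform for $P$ in compact subsets of $(0,\infty)$. To meet the power constraint, run the scheme with $P(1-e^{-(1-\eta)E})$ in place of $P$; see (6). The bound keeps its form. Letting $\eta\to0$ and $\gamma\to\gamma_M$ slowly proves Theorem 1.

### D. Broadcast Channels

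Scale the real and imaginary parts of (2) by $\sqrt2$. Apply the scheme to each with $P=\sigma_{k,m}^2$, in the encoding order and with fresh randomness. Inputs with zero gain are taken to be independent Gaussians.

Each input is independent of all variables generated before its dither. Hence the inputs are mutually independent, and each noise in (2) is independent of the variables of its own encoder. Each $Z'$ is a linear combination of a fixed number of independent variables that are Gaussian or obey (5) and (6). So (7) still holds, and no other property of the noise was used.

Multiplying all covariance matrices by $1-e^{-(1-\eta)E}$ restores the power constraint and reduces each $\sigma_{k,m}^2$ by at most this factor. Time sharing among finitely many decompositions proves Theorem 3.

## V. Proof of Theorem 2

Fix $\eta\in(0,1/100)$ and now set

$$E=(1+6\eta)\,2\pi\sqrt{\gamma_ML},\qquad \delta=e^{-E/2},\qquad T=(1-\eta)E.$$

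Suppose that $C-R\le\varepsilon:=e^{-(1+2\eta)E}$ for infinitely many $L$. We derive a contradiction.

We may assume $Q\le L^2$. Indeed, moving an independent Gaussian part of $S$ into the common randomness cannot decrease (1). Put $W=E^{3/2}(Q/L)^{1/4}$. Then

$$W/E^{3/2}\to\infty,\qquad W\le E^2,\qquad W^2/Q=o(E). \tag{9}$$

### A. Local Gaussian Approximation

**Lemma 4.** There are probability mass functions $r_l(\cdot|y)$, with product $r(\underline u|y)$, such that the following holds. For every integer $|j|\le3W$ there are functions $g_{\underline u}(y)=\exp(-\alpha y^2/2+\text{affine})$ with

$$\int_{j-3}^{j+3}\sum_{\underline u}\Big(\sqrt{g_{\underline u}(y)}-\sqrt{r(\underline u|y)}\Big)^2dy\le\delta_0^2:=e^{-(1+\eta)E}, \tag{10}$$

$$\sum_{\underline u}\ \min_{[j-3,j+3]}g_{\underline u}\ge c. \tag{11}$$

*Proof.* Expanding the logarithm and using the power constraint gives

$$\mathbb E\log\frac{\Pr(\underline U|S,D)\,\varphi_1(Z)}{\varphi_{1+P}(Y-S)\prod_l\Pr(U_l|Y,D)}\le C-R\le\varepsilon .$$

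Fix a value of $D$ for which the conditional expectation is at most $\varepsilon$, and let the $r_l$ be the corresponding posteriors. Let $\varepsilon(s)$ be the expectation conditioned also on $S=s$.

For each $\underline u$, replace the possibly random input by a value $x_{\underline u}$ that does not increase $\varepsilon(s)$. The result is a divergence between two laws of $(\underline U,Y)$. Divergence dominates squared Hellinger distance, so

$$\varepsilon(s)\ge\int\varphi_{1+P}(y-s)\sum_{\underline u}\big(\sqrt{g_{\underline u}}-\sqrt r\big)^2dy,\qquad g_{\underline u}(y)=\frac{\Pr(\underline u|s)\,\varphi_1(y-s-x_{\underline u})}{\varphi_{1+P}(y-s)}.$$

Let $w(s)=\min_{|y-j|\le3}\varphi_{1+P}(y-s)$. Then $w(s)\ge c\,\varphi_{(1+P)/2}(j-s)$, and (9) gives

$$\mathbb E\,w(S)\ge cQ^{-1/2}e^{-j^2/(2Q)}=e^{-o(E)}.$$

Some $s$ has $\varepsilon(s)/w(s)\le\varepsilon/\mathbb E\,w(S)$. This proves (10), with room to replace any zero weights $\Pr(\underline u|s)$ by tiny positive ones.

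For (11), translate so that $j=0$, and write $g_{\underline u}=w_{\underline u}e^{-\alpha y^2/2+b_{\underline u}y}$. By (10), the integral of $\sum g_{\underline u}$ is at most 7 on $[-3,3]$ and at least 1 on $[-1,1]$. If $|b_{\underline u}|\ge5$, a shift by $\pm2$ shows that $\int_{-1}^1g_{\underline u}\le e^{-6}\int_{-3}^3g_{\underline u}$. The other terms thus have total integral at least $1/2$ on $[-1,1]$. Each of them varies by a bounded factor on $[-3,3]$. ∎

### B. Smooth Posteriors

The next lemma says that the log-probabilities of the labels of one stream have almost the same curvature, and that these curvatures sum to about $\alpha$ over the streams.

**Lemma 5.** There are smooth $f_{l,u}\ge0$ and smooth convex $\Phi_l$ on $[-2W,2W]$ such that

$$\Big|\sum_ue^{-f_{l,u}}-1\Big|\le\delta,\qquad \Big|\sum_l\Phi_l''-\alpha\Big|\le\delta, \tag{12}$$

$$|f_{l,u}''-\Phi_l''|\le\delta\,e^{f_{l,u}/2}\quad\text{wherever } f_{l,u}\le E. \tag{13}$$

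*Proof.* We build a model near each $j$ and then join the models.

Fix $j$ and $l$, and group the terms of (10) by the coordinates other than $u_l$. Within a group, the $g_{\underline u}$ normalized to sum to one have the form

$$p_{l,u}=e^{\lambda_{l,u}-\Theta_l},\qquad \Theta_l=\log\sum_ue^{\lambda_{l,u}},$$

with affine $\lambda_{l,u}$. Nonnegative unit vectors satisfy $\|a\underline e-b\underline e'\|^2\ge a^2\|\underline e-\underline e'\|^2/2$ for $a,b\ge0$. By (10) and (11), some group therefore has

$$\int_{j-3}^{j+3}\sum_u\big(\sqrt{p_{l,u}}-\sqrt{r_l(u|y)}\big)^2dy=O(\delta_0^2). \tag{14}$$

Choose such a group for every $l$. Squared Hellinger distance is subadditive over products. So we may replace $r$ in (10) by $\prod_lp_{l,u_l}$ and obtain the bound $O(L\delta_0^2)$. Using (11) again, some $\underline u$ gives

$$\int_{j-3}^{j+3}(1-e^{-\Psi/2})^2dy=O(L\delta_0^2),\qquad \Psi=\log\frac{g_{\underline u}}{\prod_lp_{l,u_l}}=\sum_l\Theta_l-\frac{\alpha y^2}2+\text{affine}.$$

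Thus $|\Psi|\le1$ outside a set of measure $o(1)$. Since $\Psi+\alpha(y-j)^2/2$ is convex, both $\Psi$ and $\Psi'$ are $O(1)$ on $[j-2,j+2]$. On that interval,

$$\|\Psi\|_2=O(\sqrt L\,\delta_0),\qquad \sum_l\int\Theta_l''=O(1). \tag{15}$$

The function $h=-\log p_{l,u}$ is nonnegative and has $h''=\Theta_l''$. Moving one unit downhill and using (15) gives $|h'|\le c+h$ on $[j-1,j+1]$. The slope of $\lambda_{l,u}$, with $u$ drawn from $p_{l,\cdot}(y)$, thus has bounded central moments of every order. Its cumulants are the derivatives of $\Theta_l$. Hence, on $[j-1,j+1]$ and for each fixed $k$,

$$\Theta_l^{(k+2)}=O(1),\qquad (\sqrt{p_{l,u}})^{(k)}=O\big((1+h)^ke^{-h/2}\big)=O(1). \tag{16}$$

We use the Gagliardo–Nirenberg inequality on a unit interval: for each $\theta\in(0,1)$ there is a $k$ with $\|g\|_{C^2}\le c\|g\|_2^{1-\theta}\|g\|_{C^k}^\theta$. Put $\delta_1=e^{-(1+\eta/2)E/2}$. By (14)–(16), the functions $\sqrt{p_{l,u}}$ built at $j$ and $j+1$ differ by at most $\delta_1$ in $C^2[j,j+1]$. Likewise, $|\sum_l\Theta_l''-\alpha|\le\delta_1$ there.

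Join the functions $\sqrt{p_{l,u}}$ by a smooth, translation-invariant partition of unity supported on the intervals $[j-1,j+1]$. Call the result $b_{l,u}\in(0,1]$, and define

$$f_{l,u}=-2\log b_{l,u},\qquad \Phi_l''=4\sum_u(b_{l,u}')^2 .$$

The local models satisfy $\Theta_l''=4\sum_u((\sqrt{p_{l,u}})')^2$. So $\Phi_l''=\Theta_l''+O(\delta_1)$ on $[j,j+1]$, and (12) follows.

Finally, drop the indices. Where $f\le E$ we have $b\ge\delta\gg\delta_1$. By (16), the expression $f''=2(b'/b)^2-2b''/b$ then differs from its local value $\Theta_l''$ by $O(E^2\delta_1/b)$. This proves (13). ∎

By (9) and (13), on any interval where $f_{l,u}\le T$, the function $\Phi_l-f_{l,u}$ agrees with each of its tangent lines up to $\tilde O(e^{-\eta E/2})$, in both value and slope. We say that it is *nearly affine* there.

### C. Slopes

Define $v=\frac{1-\eta}{2}\sqrt{E/\alpha}$.

**Lemma 6.** For every $l$ and $|y|\le W$, some label $u$ satisfies

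$$f_{l,u}(y)\le c_1,\qquad |f_{l,u}'(y)|\le(1+2\eta)\frac{\pi}{2v}.$$

*Proof.* We first show the rough bound

$$|f_{l,u}'(y)|=O(1)\quad\text{if } f_{l,u}(y)\le T,\ |y|\le3W/2. \tag{17}$$

Drop the index $l$. By (12), at every point some label has $f_u\le\log(2M)$. Since $f_u\ge0$, and $f_u''\le1$ while $f_u\le T$, this label has $|f_u'|\le c_0$ at that point.

Suppose that $\Phi'$ increases by exactly $M(2c_0+1)$ on an interval of length at most $c_2E$, where $c_2$ is a small constant. Take $M+1$ points at which the values of $\Phi'$ are $2c_0+1$ apart, and take such a label at each. By near affinity, these labels keep $|f_u'|=O(1)$ and $f_u\le T$ on the whole interval. Their slopes $(\Phi-f_u)'$ are nearly constant and differ pairwise by at least $1-o(1)$. This requires $M+1$ distinct labels, which is impossible.

Hence $\Phi'$ varies by $O(1)$ on intervals of length $c_2E$. If (17) failed, then moving downhill for a distance $c_2E$ would make $f_u$ negative. This proves (17).

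Now translate the given point to 0, normalize $\Phi_l(0)=\Phi_l'(0)=0$, and put $\rho=E^{3/4}$. Define the entire functions

$$F_l(z)=\sum_{u:\,f_{l,u}(0)\le2E/3}e^{-f_{l,u}(0)-f_{l,u}'(0)z},\qquad F(z)=e^{-\alpha z^2/2}\prod_lF_l(z).$$

By (17), on $[-\rho,\rho]$ the included $f_{l,u}$ vary by $O(\rho)$, and the omitted ones exceed $E/2$. Integrating (13) twice shows that each included term of $F_le^{-\Phi_l}$ is within $\delta e^{O(\rho)}$ of $e^{-f_{l,u}}$. With (12) and the positivity of the coefficients, we obtain for $|x|\le\rho$ and real $t$

$$|F(x)-1|\le e^{-E/2+o(E)},\qquad |F(x+it)|\le e^{\alpha t^2/2}F(x)\le2e^{\alpha t^2/2}.$$

Let $\tau=\sqrt{E/\alpha}$ and $|x_0|\le\rho/2$. On the rectangle $[-\rho,\rho]\times[0,\tau]$, consider

$$(F(z)-1)\exp\big(i\alpha\tau z-4E(z-x_0)^2/\rho^2\big).$$

Its modulus is at most $e^{-E/2+o(E)}$ on the horizontal sides and at most $e^{-E+o(E)}$ on the vertical sides. The maximum principle gives

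$$|F(x_0+it)-1|\le e^{-E/2+\alpha\tau t+o(E)}<1,\qquad 0\le t\le v.$$

By conjugation, no $F_l$ has a zero in $|\operatorname{Re}z|\le\rho/2$, $|\operatorname{Im}z|\le v$.

The function $\log F_l-\Phi_l$ is exponentially small in $E$ on $[-1,1]$ and has a bounded second derivative. So $F_l(0)-1$ and $F_l'(0)$ are exponentially small as well. Since $\rho/v\to\infty$, Lemma 3 applies to $F_l(vz/\pi)$ after normalizing the weights and centering the exponents. It supplies the required label. ∎

### D. From a Stream to a Packing

Fix $l$, drop it from the notation, and work on $J=[-W,W]$. For a slope $a$, let $G_a\ge0$ be $\Phi$ minus its supporting line of slope $a$ on $J$:

$$G_a(y)=\max_{x\in J}\,[\Phi(y)-\Phi(x)-a(y-x)].$$

Call $(x,u)$ a *contact* if $x\in J$ and $f_u(x)\le c_1$. Its *slope* is $a=\Phi'(x)-f_u'(x)$.

Given a contact, let $I$ be the component of $\{y\in J:f_u(y)\le T\}$ containing $x$. Let $g$ be $\Phi$ minus the tangent line of $\Phi-f_u$ at $x$. By near affinity, $g=f_u+o(1)$ on $I$. By convexity, $g\ge T-1$ on $J\setminus I$. Thus $-1\le\min g\le c_1$, and $G_a=g-\min g$ satisfies

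$$G_a(x)\le c_1+1, \tag{18}$$

$$G_a(y)<T-c_1-1\ \Longrightarrow\ \Phi'(y)-f_u'(y)=a+o(E^{-2}). \tag{19}$$

Choose a maximal $E^{-2}$-separated set $a_1<a_2<\cdots$ of contact slopes. It has three properties.

- **(a)** At each $y\in J$, at most $M$ indices have $G_{a_k}(y)<T-c_1-1$. Indeed, by (19) they belong to distinct labels.
- **(b)** At each $y\in J$, $\min_kG_{a_k}(y)\le c_1+3$. This follows from Lemma 6, (18), and $|G_a-G_{a'}|\le2W|a-a'|$.
- **(c)** Each point of the interval $\Phi'(J)$ is within $\bar a/2$ of some $a_k$, where $\bar a=(1+3\eta)\pi/v$. This also follows from Lemma 6.

Let $a_{k_0},\dots,a_{k_1}$ be the slopes within $\bar a/2$ of $\Phi'(J)$. By (c), their consecutive differences are at most $\bar a$, and

$$\int_J\Phi''\le\bar a\,(k_1-k_0+1). \tag{20}$$

Let $y_k$ be the point where the supporting lines of slopes $a_k$ and $a_{k+1}$ cross. These points are nondecreasing, lie in $J$, and satisfy

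$$G_{a_k}(y)-G_{a_{k+1}}(y)=(a_{k+1}-a_k)(y-y_k). \tag{21}$$

Take $M$ consecutive points $y_k,\dots,y_{k+M-1}$ with $k_0\le k\le k_1-M$. Let $y$ be their mean and $2s$ their deviation, so the distances on each side of $y$ sum to $s$. By (21), the minimum in (b) is attained among the $M+1$ indices $k,\dots,k+M$. All these $M+1$ values exceed the minimum by at most $\bar as$. Properties (a) and (b) now force

$$\bar a s\ge T-2c_1-4\ge T':=(1-2\eta)E.$$

Therefore the points $\bar a y_k/T'$, $k_0\le k<k_1$, form an admissible sequence.

By (9), $W\bar a/T'\to\infty$. So (20) gives, uniformly in $l$,

$$\int_J\Phi_l''\le\bar a\big(n_M(2W\bar a/T')+1\big)=(\gamma_M+o(1))\,\frac{2W\bar a^2}{T'}.$$

Summing over $l$, using (12), and inserting $\bar a$ and $T'$, we find

$$E^2\le(1+o(1))\,\frac{(1+3\eta)^2}{(1-\eta)^2(1-2\eta)}\,4\pi^2\gamma_ML.$$

The fraction is less than $(1+6\eta)^2$ for $\eta<1/100$, which contradicts the definition of $E$. Since $\eta$ can be arbitrarily small, Theorem 2 follows.

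## VI. Conclusions

Parallel streams over any fixed alphabet can replace the growing ASK alphabets of [1]. At a fixed signal-to-noise ratio and under strong Gaussian interference, the best single-letter gap exponent is determined by the packing density $\gamma_M$, and a relabeled scalar lattice attains it.

The converse concerns one scalar channel with $Q/L\to\infty$. It does not exclude faster convergence for a fixed interference power or a fixed broadcast channel. For $M\ge5$, we have bounded $\gamma_M$ but not evaluated it.

## Appendix

### Proof of Lemma 1

Let $b_1,\dots,b_{M-1}$ be the gaps in a window of $M$ consecutive points. Its deviation is at most

$$\frac1M\sum_{k,k'}|y_k-y_{k'}|=\frac2M\sum_kk(M-k)b_k.$$

The coefficients sum to $(M^2-1)/3$. Summing over all windows gives $\gamma_M\le(M^2-1)/6$.

Unit spacing has deviation $\lfloor M^2/4\rfloor$, which gives the lower bound. Clusters of $M-1$ coincident points at spacing $M/(M-1)$ are also admissible. Hence $\gamma_M\ge(M-1)^2/M$, which settles $M=2,3$.

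For $M=4$, a window $w\le x\le y\le z$ is admissible exactly when

$$\max\{x+y+z-3w,\ \ 2(y+z-w-x),\ \ 3z-w-x-y\}\ge4.$$

Suppose $y_0=0$ and $y_k<4k/9$ for $k=2,\dots,5$. In the window $y_0,\dots,y_3$ only the middle expression can reach 4. So $y_2+y_3\ge2$, whence $y_2>2/3$ and $y_4\ge1$. For the window $y_2,\dots,y_5$, the three expressions are then less than $10/3$, $4$, and $11/3$, a contradiction. From every point, the sequence thus advances by at least $4k/9$ in some $k\le5$ steps. This gives $\gamma_4=9/4>2$.

For strictness with $M=2m+1$, take every even integer twice, which has density 1. Every window is congruent to $0,0,2,2,\dots,2m-2,2m-2,2m$. Its sum of distances from the median is $\sum_k\min(k,M-k)b_k=\lfloor M^2/4\rfloor$. The median is the unique minimizer of this sum, and the mean $2m^2/(2m+1)$ is not an integer. So the deviation is strictly larger.

For $M=2m\ge6$, use gaps of period $2m+1$ with

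$$b_0=b_1=b_{m+1}=0,\qquad b_m=b_{m+2}=\tfrac12,$$

and all other gaps equal to 1. Let $\bar b$ be the mean gap. The window with middle gap $k$ has distance sum $s_k=\sum_{|d|<m}(m-|d|)b_{k+d}$ from its median.

The second difference of $s_k$ is $b_{k+m}-2b_k+b_{k-m}$. Within a period it equals $\frac12$ at $k=0,1$, equals $-\frac12$ at $k=-1,2$, and vanishes elsewhere. Since the $s_k$ average to $m^2\bar b$,

$$s_k=m^2\bar b+\frac1{2m+1}-\frac12\,1\{k\in\{0,1\}\}.$$

In window 0, the two middle points coincide, and the mean is at distance $(m-\frac32)/(2m)\ge\frac14$ from them. Its deviation is therefore at least $s_0+\frac12$. Window 1 is its mirror image. All deviations thus exceed the value $m^2\bar b$ for equal spacing at the same density. ∎

### Proof of Lemma 2

Put $q=e^{-\beta}$ and $z=e^{\beta t}$. The probability of a configuration, relative to that of $B_j=1\{j\le0\}$, is $z^N$ times a factor that does not depend on $t$. This proves the second claim. The first follows by comparing coefficients in Jacobi's triple product

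$$\prod_{m\ge1}(1-q^m)(1+zq^{m-1/2})(1+z^{-1}q^{m-1/2})=\sum_{k\in\mathbb Z}q^{k^2/2}z^k.\qquad∎$$

### Proof of Lemma 3

We use the classical device of combining the argument of $F$ with a rule of signs. Laguerre's rule [16, Part V] states that a nonzero real exponential sum has at most as many real zeros as its coefficients, ordered by exponent, have sign changes. We apply it, for generic $\theta$, to

$$\operatorname{Im}\big(e^{-i\theta}F(x+it)\big)=\sum_up_u\sin(ta_u-\theta)\,e^{a_ux}. \tag{22}$$

Suppose there are counterexamples with $\Lambda\to\infty$. On the real axis, $\mu=F'/F$ and $\mu'$ are the mean and variance of $a_u$ under the weights $w_u=p_ue^{a_ux}/F(x)$. If two terms with different exponents are equal at $x_{uu'}$, then

$$w_uw_{u'}\le e^{-|a_u-a_{u'}|\,|x-x_{uu'}|}.$$

Choose $x_\pm\in\pm[\Lambda/2,\Lambda]$ at distance at least $\Lambda/(4M^2)$ from all $x_{uu'}$. Then

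$$\mu'(x_\pm)=\sum_{u<u'}w_uw_{u'}(a_u-a_{u'})^2=O(\Lambda^{-2}).$$

The continuous argument of $F$ that vanishes on the real axis therefore equals $\pi\mu(x_\pm)+o(1)$ at $x_\pm+i\pi$. Since (22) has at most $M-1$ zeros, we get $\mu(x_+)-\mu(x_-)\le M+1$.

As $\mu$ is nondecreasing and $\mu(0)=0$, it follows that $F(\pm\Lambda/2)\le e^{(M+1)\Lambda/2}$. Terms with $|a_u|\ge M+2$ thus tend to zero locally uniformly. Along a subsequence, $F$ converges locally uniformly to an exponential sum $F_\infty$ with positive weights, $F_\infty(0)=1$, and $F_\infty'(0)=0$.

By Hurwitz's theorem, $F_\infty$ has no zeros in $|\operatorname{Im}z|<\pi$. By the choice of the counterexamples, it has no exponent of magnitude below $(1+\eta)/2$. Its mean exponent is zero, so two consecutive exponents $a<a'$ differ by at least $1+\eta$.

Choose $t<\pi$ with $t(1+\eta)>\pi$, and choose a generic $\theta$ so that $(ta,ta')$ contains at least two points of $\theta+\pi\mathbb Z$. Let $\nu$ be the number of such points in $(ta_{\min},ta_{\max})$. The argument of $F_\infty(x+it)$ runs from $ta_{\min}$ to $ta_{\max}$, so (22) for $F_\infty$ has at least $\nu$ real zeros. Its coefficients have at most $\nu-1$ sign changes, a contradiction. ∎
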